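\documentclass[a4paper,12pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,boxedminipage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\title{Access pricing with nonlinear price sensitivities:\\ attractors of codimension one and prescribed dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the non-monotonic access pricing scheme of King, Wirth, Hamedmoghadam, Cassandras and Shorten. With one price-responsive class, it returns to equilibrium after a burst of unresponsive demand. With $n$ responsive classes, it is known to approach an attractor of zero volume in $\R^{n+1}$. We show how little more can be said under the same assumptions. We keep their price function and service rate, with service saturating before the price peaks, and we choose the arrival rates, the admission rate and nonlinear increasing price sensitivities. For every $n\geq2$ the attractor can then contain an $n$-dimensional disc, and this is the largest possible topological dimension. With $2d+4$ classes, an iterate of a return map can reproduce the time-one map of any $d$-dimensional vector field on a trapping region, up to an arbitrarily small $C^1$ error, contracting directions and one neutral phase. One finite burst of arbitrarily low intensity moves the system permanently from its stable equilibrium into this regime. Ten classes suffice to make the regime chaotic.
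\end{abstract}

\section{Introduction}
Surge pricing protects a congested resource by driving away the users who are most sensitive to price. King et al.~\cite{king} propose a fairer rule, in which the price first rises with the length of the service queue and then falls. The appeal of the rule is that it recovers from a burst of price-insensitive demand without having to detect the end of the burst. For one responsive class, they prove that the state returns to the stable equilibrium. For several classes, they prove that this equilibrium is locally stable and that trajectories approach a compact invariant set $C$ of zero volume. Subsequent work~\cite{chen} designs controllers that enforce capacity and fairness constraints in a closely related model, but does not describe $C$.

There are reasons to expect $C$ to be simple. The classes interact only through one scalar, the queue length. Each class obeys a stable linear equation once the queue length is given. All classes react to price in the same direction, and $C$ contains only one equilibrium. Even if convergence fails, as it does for the overload control studied by Perry and Whitt~\cite{perry}, one might hope for a dimension bound independent of the number of classes, or for a theorem of Poincar\'e--Bendixson type.

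Our goal is to show that no such improvement follows from the assumptions of~\cite{king}. By choosing nonlinear price sensitivities, arrival rates and an admission rate, we make $C$ contain a hypersurface. We also make it carry an approximation of any prescribed dynamics, which a single burst switches on. The examples have widely separated time scales and are not calibrated to an application.

Results of this kind go back to Smale~\cite{smale}, whose competing species interact through freely chosen functions of all populations. Pol\'a\v{c}ik~\cite{polacik} developed the realization of jets and vector fields for parabolic equations, and we borrow the passage from jets to vector fields from that theory. Two closer works are those of Vakulenko, Morozov and Radulescu~\cite{vakulenko} and Anagnostides et al.~\cite{auto}. The first realizes $d$-dimensional dynamics in networks with $d$ hubs, freely chosen weights, and a number of satellites that grows with the accuracy. The second simulates a class of systems including Chua's circuit by automated bidders in auctions. Here there is one hub, all responses to price have the same sign, and the number of classes does not depend on the accuracy. We overcome these restrictions by letting two classes generate a price cycle. Averaged over the cycle, a monotone response to price can become an arbitrary function of the load. That an oscillation reshapes a nonlinearity is the classical idea of dither~\cite{zames}. We also use averaging and Melnikov integrals~\cite{gh}, and Abel's inversion formula.

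Section~\ref{sec:model} recalls the model and reduces it near the price peak. Section~\ref{sec:two} constructs the price cycle. Section~\ref{sec:many} adds further classes and proves the two main results, which are interpreted in Section~\ref{sec:interp}.

\section{Dynamic Pricing System Model}
\label{sec:model}
The model of~\cite{king} has $n$ queues $R_i$ of responsive users, a queue $U$ of unresponsive users and a service queue $q$:
\begin{equation}
\label{eq:model}
\dot R_i=K_i-\vartheta_i(q)R_i,\qquad
\dot U=K_U(t)-\alpha(q)U,\qquad
\dot q=\alpha(q)\Big(U+\sum_{i=1}^nR_i\Big)-\mu(q).
\end{equation}
Here $\vartheta_i=f_i\circ p+\alpha$, where $f_i$ is the price sensitivity of class $i$ and $\alpha$ is the admission rate. The price and the service rate are
\[
p(q)=\beta\max\{0,\,q_m-|q-q_m|\},\qquad \mu(q)=\mu^*\min\{1,\,q/q_c\}.
\]
\emph{Throughout, $\beta,\mu^*>0$ and $0<q_c<q_m$ are arbitrary and fixed.} The \emph{unforced system} is~\eqref{eq:model} with $U=K_U=0$, and $\varphi_t$ is its flow on $\R_+^{n+1}$.

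\subsection{The attractor $C$}
We call a system \emph{admissible} if it satisfies the following conditions. They imply Assumptions 4.1, 4.2 and 4.6 of~\cite{king}.

\begin{assumption}
\label{ass}
\begin{enumerate}[(i)]
\item Each $K_i$ is positive, and each $f_i$ is $C^1$ with $f_i(0)=0$ and $f_i'>0$. The function $\alpha$ is $C^1$, positive and strictly decreasing on some $[0,q_{\max})$ with $q_{\max}>2q_m$, and zero beyond.
\item The function $g=\sum_iK_i/\vartheta_i-\mu/\alpha$ has exactly two zeros in $[0,q_{\max})$. They satisfy $q_c<q^s<q_m<q^u<2q_m$, the sign of $g$ changes at both, and $g'(q^u)>0$.
\item Each $\vartheta_i$ attains its minimum over $[0,q^u]$ at $q^u$.
\end{enumerate}
\end{assumption}

Let $q^\dagger\in[q_m,q^u]$ be the least number such that, for all $\hat q\in[q^\dagger,q^u]$, each $\vartheta_i$ attains its minimum over $[0,\hat q]$ at $\hat q$. Set
\[
\mathcal B=\prod_{i=1}^n\big[0,K_i/\vartheta_i(q^\dagger)\big]\times[0,q^\dagger],
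\qquad C=\bigcap_{t\geq0}\varphi_t(\mathcal B).
\]
By \cite[Theorem 4.4, Corollary 4.8, Theorem 4.9]{king}, the fixed point $(R^s,q^s)$ is locally asymptotically stable and $C$ has zero volume in $\R^{n+1}$. Moreover, if admission is capped at a level $q_{\mathrm{ad}}\in(q^\dagger,q^u)$, then $C$ attracts all unforced trajectories starting in $q\leq q_{\mathrm{ad}}$. The cap changes nothing where $q<q_{\mathrm{ad}}$. All trajectories constructed below satisfy $q<q^\dagger$, so our results hold with or without it.

We observe the system whenever the price peaks while the queue is growing. The \emph{peak map} $\Pi$ is the first return map of the section $\{q=q_m,\ \dot q>0\}$ for $K_U=0$. For the unforced system it acts on the vector $R\in\R^n_+$.

\subsection{A reduced model}
A \emph{profile} is a smooth even function $\phi:\R\to\R$ with $\phi(1)=0$ and $\phi'>0$ on $(0,2]$. Given profiles $\phi_i$ and numbers $\lambda_i>0$, $i=1,\dots,n$, put $\lambda_0=\frac12\min_{i\geq1}\lambda_i$. The \emph{reduced model} is
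\begin{equation}
\label{eq:red}
\dot x=u+\sum_{i=1}^ny_i,\qquad \dot y_i=-\lambda_iy_i+\phi_i(x),\qquad \dot u=-\lambda_0u+k_U(t).
\end{equation}
Its \emph{rest point} is $(x,y,u)=(-1,0,0)$, and its peak map is the return map of $\{x=0,\ \dot x>0\}$.

Let $\kappa=(q_m-q_c)/2$ and define $K$ by $K\sum_{i=1}^n\lambda_0/\lambda_i=\mu^*$. Note that $nK>\mu^*$. For $\omega>0$ we compare \eqref{eq:model} with~\eqref{eq:red} using the time $\omega t$ and the variables
\begin{equation}
\label{eq:scale}
q=q_m+\kappa x,\quad R_i=\frac{K}{\omega\lambda_i}+\frac{\kappa}{\lambda_0}y_i,\quad
U=\frac{\kappa}{\lambda_0}u,\quad K_U=\frac{\omega\kappa}{\lambda_0}k_U.
\end{equation}

\begin{proposition}
\label{prop:lift}
Fix a reduced model and a strip $-2<x<b^*$ with $0<b^*<1$. For all small $\omega>0$ there is an admissible system with $K_i=K$ and $q^\dagger<q^u$ such that the following hold.
\begin{enumerate}[(i)]
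\item As $\omega\to0$, its stable fixed point tends to the rest point, and its vector field tends to that of~\eqref{eq:red} locally uniformly on the strip. The peak maps converge in $C^1$ on any compact set of points whose trajectories under~\eqref{eq:red} return within the strip and cross $x=0$ transversally.
\item The strip lies in $\{q<q^\dagger\}$. A point belongs to $C$ if its unforced backward trajectory is bounded, nonnegative and contained in the strip.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\alpha_0=\omega\lambda_0$ and define $f_i$ on $[\beta q_c,\beta q_m]$ by
\[
f_i(p(q))=\omega\lambda_i\Big(1-\frac{\omega\kappa}{\lambda_0K}\phi_i(x)\Big)-\alpha_0,\qquad |x|\leq2 .
\]
This is consistent because $\phi_i$ is even. For small $\omega$ the function $f_i$ is positive there, and $f_i'>0$ except that $f_i'(\beta q_m)=0$. Extend it to a $C^1$ function with $f_i(0)=0$ and $f_i'>0$ on $[0,\beta q_m)$, constant beyond $\beta q_m$.

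Let $q_1=q_m+\kappa b^*$ and choose $q_2\in(q_1,q_m+\kappa)$. Take $\alpha$ smooth and nonincreasing, equal to $\alpha_0$ on $[0,q_1]$ and to a small $\alpha_1>0$ on $[q_2,\infty)$. The function $\alpha g=K\sum_i\alpha/\vartheta_i-\mu$ has these properties:
\begin{itemize}
\item On $[0,q_m]$ it decreases strictly, since $(f_i\circ p)/\alpha$ increases strictly. It vanishes at $x=-1$.
\item On $[q_m,q_2]$ it is negative, since $\phi_i<0$ there gives $\alpha/\vartheta_i<\lambda_0/\lambda_i$.
\item On $[q_2,2q_m]$ it has positive derivative, and from $2q_m$ on it equals $nK-\mu^*>0$.
\end{itemize}
This gives Assumption~\ref{ass}(ii). As $\alpha_1\to0$ we have $q^u\to2q_m$ and hence $\vartheta_i(q^u)\to0$. Fix $\alpha_1$ so that, for all $i$,
\begin{equation}
\label{eq:ineq}
\vartheta_i(q^u)<\alpha(q_m)\leq\alpha(0)=\vartheta_i(0)<\vartheta_i(q_1).
\end{equation}
Each $\vartheta_i$ is at least $\alpha(q_m)$ on $[0,q_m]$ and decreases on $[q_m,2q_m]$. Thus \eqref{eq:ineq} gives Assumption~\ref{ass}(iii) and $q_1<q^\dagger<q^u$.

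On the strip, the substitution~\eqref{eq:scale} turns \eqref{eq:model} into~\eqref{eq:red}, with the single extra term $\omega\kappa\lambda_i\phi_i(x)y_i/(\lambda_0K)$ in $\dot y_i$.

Now replace $f_i(p)$ by $f_i(p)+\zeta p$. Multiply $\alpha$ by $1-\zeta q$ on $[0,2q_m]$, and continue it beyond $2q_m$ as Assumption~\ref{ass}(i) requires. For sufficiently small $\zeta\in(0,\omega^3)$ the monotonicity properties and strict inequalities above persist, and the stable fixed point moves as little as we please. The system is then admissible. Its vector field is smooth on each of the two halves $x\leq0$ and $x\geq0$ of the strip, and converges locally in $C^1$ on each half. The peak map is the composition of the transition maps through the two halves, so (i) follows.

Finally, along a trajectory as in (ii) we have $\dot R_i\leq K-\vartheta_i(q^\dagger)R_i$. Integration from $-\infty$ gives $R_i\leq K/\vartheta_i(q^\dagger)$. The whole backward trajectory lies in $\mathcal B$, so the point lies in $C$.
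\end{proof}

\subsection{Slow and fast variables}
We use the following standard form of time scale separation several times; a proof is in Appendix~\ref{app}. The flow of a vector field $X$ is written $X^t$. The variable $z$ may be absent, and a component of $\xi$ may be an angle.

\begin{lemma}
\label{lem:slow}
Let $\Pi_h(\xi,z)=(\xi+hF_h(\xi,z),H_h(\xi,z))$ be $C^1$ maps on $\mathcal O\times B$, where $\mathcal O$ is open and $B$ is a closed ball centered at $0$. Suppose that $F_h\to F$ and $H_h\to H$ in $C^1$ on compact sets as $h\downarrow0$, and that $H(\xi,0)=0$. Put $X=F(\cdot,0)$.
\begin{enumerate}[(i)]
\item Let $\|D_zH\|\leq\gamma<1$, and let $X^t$ be defined on a compact set $D$ for $0\leq t\leq\tau$, where $\tau>0$. Then $\Pi_h^{\lfloor\tau/h\rfloor}\to(X^\tau(\xi),0)$ in $C^1(D\times B)$. The $\xi$-components of the intermediate iterates approach the trajectories of $X$ uniformly.
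\item Let $\xi_*$ be a hyperbolic zero of $X$, and let $D_zH(\xi_*,0)$ have no eigenvalue of modulus one. Then for small $h$ the map $\Pi_h$ has a hyperbolic fixed point tending to $(\xi_*,0)$. Its unstable dimension is the sum of those of $DX(\xi_*)$ and $D_zH(\xi_*,0)$. If $F_h,H_h$ are jointly smooth in their arguments, $h\geq0$ and further parameters, then the fixed point is smooth in $h$ and these parameters.
\end{enumerate}
\end{lemma}

\section{Two price-responsive classes}
\label{sec:two}
The price cycle is generated by the classes
\begin{equation}
\label{eq:first}
\lambda_1=\eta\lambda,\quad\phi_1=x^2-1,\qquad\lambda_2=\lambda,\quad\phi_2=\eta\psi,
\end{equation}
where $\psi$ is a profile and $\eta$ is small. For now we freeze the remaining load $u+\sum_{i>2}y_i$ at a value $s/(\eta\lambda)$. With $v=y_1+s/(\eta\lambda)$ and $w=y_2/\eta$, the reduced model becomes
\begin{equation}
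\label{eq:osc}
\dot x=v+\eta w,\qquad\dot v=x^2-1+s-\eta\lambda v,\qquad\dot w=-\lambda w+\psi(x).
\end{equation}

\subsection{Time averages over closed orbits}
For $\eta=0$ we have $\ddot x=x^2-1+s$, with conserved energy $E=v^2/2-x^3/3+(1-s)x$. On a closed orbit with minimum $a$ and maximum $b$,
\begin{equation}
\label{eq:ab}
\dot x^2=\tfrac23(x-a)(b-x)(c-x),\qquad c=-a-b>b,\qquad s=1-\tfrac13(a^2+ab+b^2).
\end{equation}
Both $(E,s)$ and $(a,b)$ are smooth coordinates on the set of closed orbits, and $\partial_Ea\neq0$. In the coordinates $(a,b)$, the gradient $\nabla s=\frac13(c-a,c-b)$ has positive entries. We write $T$ for the period, $\av{\cdot}$ for the time average, and $\bar x=\av x$.

For $s=0$ the closed orbits fill a loop homoclinic to the saddle $x=1$ and reaching down to $x=-2$. As an orbit approaches the loop, $\bar x\to1$. We can therefore fix a \emph{base orbit} $(E_0,0)$ with
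\[
-2<a<-1,\qquad 0<\bar x<b<1 .
\]
We also fix $b^*\in(b,1)$. The base orbit lies in the strip $-2<x<b^*$ and crosses $x=0$ transversally.

\begin{lemma}
\label{lem:abel}
Consider a smooth family of closed orbits, indexed by $\sigma$, that passes through the base orbit at $\sigma=0$ with $a'(0)\neq0$. For every smooth $G$ and compact interval $I$ there is $\chi\in C_c^\infty(\R)$ such that $\chi_\delta(x)=\sqrt\delta\,\chi\big((|x|+a(0))/\delta\big)$ satisfies
\[
\delta^{-1}\av{\chi_\delta}_{\sigma=\delta S}\to G(S)\quad\text{in }C^1(I)\text{ as }\delta\downarrow0 .
\]
\end{lemma}

\begin{proof}
For small $\delta$ the support of $\chi_\delta$ lies in $1<|x|<2$, so the orbits meet it only near their minimum. There we write $x=a(\sigma)+r^2$, where $r$ has the sign of $\dot x$. By~\eqref{eq:ab}, $dt/T=j(r,\sigma)\,dr$ with $j$ smooth and positive. After rescaling $r$,
\[
\delta^{-1}\av{\chi_\delta}_{\delta S}
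=\int\chi\Big(\frac{a(0)-a(\delta S)}{\delta}-r^2\Big)\,j(\sqrt\delta\,r,\delta S)\,dr .
\]
The integrand vanishes outside a fixed bounded set. The integral therefore converges in $C^1(I)$ to $j(0,0)(\mathcal T\chi)(-a'(0)S)$, where $\mathcal T\chi(\xi)=\int_\R\chi(\xi-r^2)\,dr$.

It remains to solve $\mathcal T\chi=\tilde G$ on a compact interval, for a given $\tilde G\in C_c^\infty(\R)$. Polar coordinates give $\mathcal T^2\tilde G'=\pi\tilde G$. So we take $\pi^{-1}\mathcal T\tilde G'$, which vanishes far to the left, and cut it off to the right of the interval. The cutoff does not change its transform on the interval.
\end{proof}

\subsection{The price cycle}
Along~\eqref{eq:osc} we have $\dot E=-\eta\,[\lambda v^2+w(x^2-1+s)]$. Take a closed orbit for $\eta=0$, and let $w$ be the corresponding periodic solution of the third equation. Then
\[
\av{w\ddot x}=-\av{\dot w\dot x}=\lambda\av{w\dot x}=-\lambda\av{x\dot w}.
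\]
To first order in $\eta$, the energy gained in one period is thus $\eta\lambda TM$, where
\[
M(E,s)=\av{x\dot w}-\av{\dot x^2}.
\]
The expression
\[
\lambda w(t)=\frac{\lambda}{1-e^{-\lambda T}}\int_0^Te^{-\lambda r}\psi(x(t-r))\,dr
\]
extends smoothly to $\lambda=0$, with value $\av\psi$. Consequently
\begin{equation}
\label{eq:cov}
\av{x\dot w}\to V_\psi:=\av{(x-\bar x)\psi(x)}\quad\text{as }\lambda\downarrow0,
\end{equation}
in $C^1$ as functions of $(a,b)$ near the base orbit.

\begin{lemma}
\label{lem:mel}
There are $\lambda>0$ and a profile $\psi$ such that, at the base orbit, $M=0$, the derivative $\partial_EM$ is nonzero with either prescribed sign, and $|\partial_sM/\partial_EM|$ is as large as we please.
\end{lemma}

\begin{proof}
Gradients are taken in $(a,b)$ at the base orbit. Put $J(\psi)=(V_\psi,\nabla V_\psi)\in\R^3$, and let $\mathcal K$ be the closure of the image of the profiles under $J$. It is a convex cone. We first show that it contains $(0,1,0)$ and $(0,0,1)$.

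Write $x=a\cos^2\theta+b\sin^2\theta$ with $0\leq\theta\leq\pi/2$. By~\eqref{eq:ab}, time averages are integrals against a smooth positive density $\varrho(\theta;a,b)$. For $a<\ell<b$ let $\theta_\ell$ be the angle at which $x=\ell$, and set $I_\ell=\int_0^{\theta_\ell}(x-\bar x)\varrho\,d\theta$. This is smooth in $(\ell,a,b)$. Differentiating the upper limit gives, uniformly in $\ell$,
\begin{equation}
\label{eq:grad}
\nabla I_\ell=\frac{(\bar x-\ell)\,\varrho(\theta_\ell)}{2(b-a)}\,(\cot\theta_\ell,\ \tan\theta_\ell)+O(1).
\end{equation}
Let $\psi_r$ be the indicator function of $\{|x|>r\}$. Then
\[
V_{\psi_r}=I_{-r}\quad(b<r<|a|),\qquad V_{\psi_r}=I_{-r}-I_r\quad(0<r<b).
\]
In both ranges $J(\psi_r)\in\mathcal K$. Indeed, mollifying in $r$, adding a small multiple of $x^2$ and subtracting a constant produces a profile with nearly the same $J$. By~\eqref{eq:grad}, the direction of $J(\psi_r)$ tends to $(0,1,0)$ as $r\uparrow|a|$, and to $(0,0,1)$ as $r\uparrow b$. This proves the claim. Also, for $0<r<\bar x$,
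\[
V_{\psi_r}=\av{(\bar x-x)\mathbf 1_{|x|\leq r}}>0,
\]
so some profile has $V_\psi>0$.

For small $t\neq0$ the vector $e=\nabla s+t\nabla E$ has positive entries. By the preceding paragraph there is a profile $\psi$ with $V_\psi>0$ and $J(\psi)$ arbitrarily close to $(0,e)$. By~\eqref{eq:cov}, for small $\lambda$ the same holds with $\av{x\dot w}$ in place of $V_\psi$. Multiply $\psi$ by the large positive number $\Lambda=\av{\dot x^2}/\av{x\dot w}$, evaluated at the base orbit. Then $M=0$ there, and $\nabla M/\Lambda$ is arbitrarily close to $e$. In the coordinates $(E,s)$ this says that $(\partial_EM,\partial_sM)/\Lambda$ is arbitrarily close to $(t,1)$.
\end{proof}

Call a hyperbolic periodic orbit of~\eqref{eq:osc} \emph{stable} if it has no unstable multiplier, and a \emph{saddle} if it has exactly one. Let $u_0>0$ be the speed with which the base orbit passes $x=-1$.

\begin{proposition}
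\label{prop:cycle}
For either type, stable or saddle, there are $\lambda>0$ and a profile $\psi$ with the following properties.
\begin{enumerate}[(i)]
\item For small $|s|$ and $\eta>0$, system~\eqref{eq:osc} has a periodic orbit of that type. It depends smoothly on $(s,\eta)$ up to $\eta=0$, and at $(0,0)$ it projects onto the base orbit. We denote time averages over it by $\av{\cdot}_{s,\eta}$.
\item For every smooth $G$ and compact interval $I$ there are \emph{profiles} $\Phi_\delta$ such that $\delta^{-1}\av{\Phi_\delta}_{\delta S,0}\to G(S)$ in $C^1(I)$ as $\delta\downarrow0$.
\item In the stable case, let $\eta$ be small and $s=\eta\lambda u_0$. Then the solution starting at $(x,v,w)=(-1,u_0,0)$ converges to the periodic orbit. It stays in the strip and crosses $x=0$ transversally.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:abel} to the family $(E_0+\sigma,0)$. It shows that the functionals $\av{\cdot}$ and $\partial_E\av{\cdot}$ at the base orbit are linearly independent on the smooth even functions supported in $1<|x|<2$. Fix such a function $\chi_*$ with $\av{\chi_*}=0$ and $\partial_E\av{\chi_*}=1$.

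Choose $\lambda,\psi$ by Lemma~\ref{lem:mel}, with $\partial_EM<0$ in the stable case and $\partial_EM>0$ in the saddle case. Near the base orbit the zero set of $M$ is a curve $(E(s),s)$, and $|E'(0)|$ is as large as we please. We may therefore assume that, along this curve, $a'(0)\neq0$ and the derivative
\[
\Gamma=\partial_s\av{\chi_*}+E'(0)
\]
of $\av{\chi_*}$ is so large in modulus that $\phi_*=x^2-1+\chi_*/\Gamma$ is a profile. Since $\av{\ddot x}=0$, we have $\av{x^2-1}=-s$. Hence, along the curve,
\begin{equation}
\label{eq:null}
\av{\phi_*}=O(s^2).
\end{equation}

(i) On the section use the coordinates $\xi=E$ and $z=w-w^*(E,s)$, where $w^*$ is the value there of the periodic solution for $\eta=0$. The return map has the form of Lemma~\ref{lem:slow}, with $h=\eta$, $X=\lambda TM$ and $H=e^{-\lambda T}z$. Part (ii) of that lemma applies, with $s$ as a parameter. At $\eta=0$ the resulting orbits are those of the curve $(E(s),s)$.

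(ii) Take $\chi_\delta$ from Lemma~\ref{lem:abel} for this curve and set
\[
\Phi_\delta=\chi_\delta+A\delta^{-1/2}\phi_* .
\]
We have $|\chi_\delta'|\leq\delta^{-1/2}\max|\chi'|$, and $\phi_*'$ has a positive minimum on $[1,2]$. So $\Phi_\delta$ is a profile for a large constant $A$ independent of $\delta$. By~\eqref{eq:null}, the second term contributes only $O(\delta^{1/2})$ to $\delta^{-1}\av{\Phi_\delta}_{\delta S,0}$ in $C^1(I)$.

(iii) As $\eta\to0$, the first intersection of the solution with the section tends to a point $(E_0,z_1)$. Apply Lemma~\ref{lem:slow}(i) with $\tau=1$, with $D$ a small interval around the sink $E_0$, and with $B$ an interval containing $z_1$ in its interior. The limit map is a contraction of $D\times B$ into its interior. For small $\eta$ the same is true of an iterate of the return map, whose unique fixed point must be the one from (i). Meanwhile $E$ stays close to $D$, so $(x,v)$ stays close to the base orbit.
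\end{proof}

\section{Multiple user classes}
\label{sec:many}

\subsection{Slow classes}
\label{sub:slow}
By a \emph{Lur'e system} we mean $\dot Y=AY+G(\mathbf cY)$ on $\R^m$, where $\mathbf c$ is a row vector, $(\mathbf c,A)$ is observable and $G:\R\to\R^m$ is smooth. This class is invariant under translations of $Y$. A linear change of variables brings every such system to the form
\begin{equation}
\label{eq:lure}
\dot Y_j=-jY_j+G_j(Y_1+\dots+Y_m),\qquad j=1,\dots,m.
\end{equation}
To see this, use pole placement to find $\mathbf b$ such that $A+\mathbf b\mathbf c$ has eigenvalues $-1,\dots,-m$, and replace $G(S)$ by $G(S)-\mathbf bS$. By observability, the eigenvectors can be scaled so that $\mathbf c$ equals one on each.

Given~\eqref{eq:lure} with $m\geq1$, let $\Phi_{j,\delta}$ be the profiles that Proposition~\ref{prop:cycle}(ii) provides for $G_j$ on a sufficiently large interval. To the classes~\eqref{eq:first} we add $m$ slow classes
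\[
\lambda_{2+j}=\nu j,\qquad\phi_{2+j}=\frac{\nu}{\eta\lambda}\Phi_{j,\delta}.
\]
The small parameters are always chosen in the order $\delta,\eta,\nu,\omega$. In particular $\lambda_0=\nu/2$. Put
\[
Y_0=\frac{\eta\lambda}{\delta}u,\qquad Y_j=\frac{\eta\lambda}{\delta}y_{2+j},\qquad S=\sum_{j=0}^mY_j,\qquad s=\delta S .
\]
For $k_U=0$ the variables $(x,v,w)$ obey~\eqref{eq:osc}, with the additional term $\dot s/(\eta\lambda)=O(\nu)$ in $\dot v$, and
\[
\dot Y_0=-\tfrac\nu2Y_0,\qquad\dot Y_j=\nu\big(-jY_j+\delta^{-1}\Phi_{j,\delta}(x)\big).
\]
On the section, let $z\in\R^2$ be the displacement of $(v,w)$ from the periodic orbit with parameters $(\delta S,\eta)$. The peak map then has the form of Lemma~\ref{lem:slow} with $h=\nu$ and $\xi=(Y_0,\dots,Y_m)$. The map $H$ is the return map of~\eqref{eq:osc}. The slow vector field is the period of the orbit times the vector with entries
\[
-\tfrac12Y_0,\qquad-jY_j+\delta^{-1}\av{\Phi_{j,\delta}}_{\delta S,\eta}.
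\]
Let $T_0$ be the period of the base orbit. By Proposition~\ref{prop:cycle}, if first $\delta$ and then $\eta$ are small, the slow field is arbitrarily $C^1$-close, on any prescribed compact set, to $T_0$ times the field of
\begin{equation}
\label{eq:ext}
\dot Y_0=-\tfrac12Y_0,\qquad\dot Y_j=-jY_j+G_j(Y_0+Y_1+\dots+Y_m).
\end{equation}
The unforced system corresponds to the invariant set $Y_0=0$, on which \eqref{eq:ext} is~\eqref{eq:lure}.

\subsection{The dimension of the attractor}

\noindent\begin{boxedminipage}{\textwidth}
\begin{theorem}{\bf Main Result (dimension).}
\label{thm:dim}
For every $n\geq2$ there is an admissible system with $n$ responsive classes whose attractor $C\subset\R^{n+1}$ contains an embedded $n$-dimensional disc. Hence the maximal topological dimension of $C$ over all admissible systems with $n$ responsive classes is exactly $n$.
\end{theorem}
\end{boxedminipage}

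\begin{proof}
Use the saddle case of Proposition~\ref{prop:cycle}. For $n=2$, take $s=0$. The unforced peak map of the reduced model then has a hyperbolic fixed point of unstable dimension $1=n-1$.

For $n>2$ put $m=n-2$. Apply Subsection~\ref{sub:slow} to the Lur'e system with $A=\operatorname{diag}(1,\dots,m)$, $\mathbf c=(1,\dots,1)$ and $G=0$, written in the form~\eqref{eq:lure}. It has a hyperbolic source, and so does the slow field on $Y_0=0$. Lemma~\ref{lem:slow}(ii) gives a hyperbolic fixed point of unstable dimension $m+1=n-1$.

In both cases the fixed point persists in the admissible system of Proposition~\ref{prop:lift}. Its local unstable manifold is a disc of dimension $n-1$ in the section. Flowing this disc backward for a short time produces a disc of dimension $n$. All its backward trajectories stay near the periodic orbit, so it lies in $C$ by Proposition~\ref{prop:lift}(ii).

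Conversely, $C$ always has zero volume and thus empty interior. A subset of $\R^{n+1}$ with empty interior has topological dimension at most $n$ \cite[Theorem IV.3]{hw}.
\end{proof}

\subsection{Prescribed dynamics}
Let $X$ be a $C^1$ vector field on $\R^d$. A \emph{trapping region} is a nonempty compact set $D$ on which $X^1$ is defined and which $X^1$ maps into its interior. Let $Q$ be a product of closed unit balls. We say that a map $\Psi$ \emph{realizes $X$ with accuracy $\varepsilon$ on $\Sigma$} if it maps $\Sigma$ into its interior and there are smooth coordinates on a neighborhood of $\Sigma$ in which
\[
\Sigma=D\times S^1\times Q,\qquad
\big\|\Psi(\xi,\theta,z)-(X^1(\xi),\theta,0)\big\|_{C^1(\Sigma)}<\varepsilon .
\]
This property is open in the $C^1$ topology. We first show that one scalar output is enough to achieve it.

\begin{proposition}
\label{prop:lure}
For all $X$, $D$ and $\varepsilon>0$ there is a Lur'e system on $\R^{2d+2}$ whose time-$\tau$ map, for some $\tau>0$, realizes $X$ with accuracy $\varepsilon$ on some set $\mathcal D$.
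\end{proposition}

\begin{proof}
By $C^1$ approximation we may assume that $X$ is a polynomial of degree at most $L$, with $L\geq2$. Put $k_0=1$ and $k_l=1+(4L)^l$ for $l=1,\dots,d$. For real functions $P_j\in C_c^\infty(-1,1)$ consider, on $\mathbb C^{d+1}$,
\begin{equation}
\label{eq:rot}
\dot Z_j=\ii k_jZ_j+hP_j\Big(\sum_{l=0}^d\operatorname{Re}Z_l\Big),\qquad j=0,\dots,d.
\end{equation}
The frequencies are distinct and positive, so this is a Lur'e system. Its time-$2\pi$ map is $Z+hW(Z)+O(h^2)$, locally in $C^1$, where
\[
W_j(Z)=\int_0^{2\pi}e^{-\ii k_jt}P_j\Big(\sum_l\operatorname{Re}(Z_le^{\ii k_lt})\Big)dt .
\]
By Lemma~\ref{lem:slow}(i), it suffices to realize $X$ by a time map of the vector field $W$.

\emph{Step 1: prescribing derivatives.} Put $Z_0=1+r$ and $Z_l=\xi_l+\ii\zeta_l$ for $l\geq1$, with $r,\xi,\zeta$ real. Fix $j$. For multi-indices $\gamma$ with $|\gamma|\leq L$, and for $l=0,\dots,d$, define
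\begin{align*}
A_\gamma&=\int_0^{2\pi}P_j^{(|\gamma|)}(\cos t)\cos(k_jt)\prod_{l=1}^d\cos^{\gamma_l}(k_lt)\,dt,\\
B_l&=\int_0^{2\pi}P_j'(\cos t)\cos\big((k_j-k_l)t\big)\,dt .
\end{align*}
At $r=\xi=\zeta=0$, parity in $t$ and one integration by parts give
\begin{equation}
\label{eq:jets}
\partial_\xi^\gamma W_j=A_\gamma,\qquad\partial_rW_j=B_0-k_jA_0,\qquad\partial_{\zeta_l}W_j=\ii(B_l-A_{e_l}),
\end{equation}
where $e_l$ is the $l$th unit multi-index.

We claim that the $A_\gamma$ and $B_l$ are linearly independent functionals of $P_j$. Substitute $\sigma=\cos t$ and integrate by parts. Up to a nonzero constant, each functional becomes integration of $P_j$ against
\[
\frac{d^o}{d\sigma^o}\,\frac{\Theta(\sigma)}{\sqrt{1-\sigma^2}},
\]
where $\Theta$ is a product of Chebyshev polynomials. For $A_\gamma$ we have $o=|\gamma|$ and $\deg\Theta=k_j+\sum_l\gamma_lk_l$. For $B_l$ we have $o=1$ and $\deg\Theta=|k_j-k_l|$. Continue these functions analytically to the upper half-plane. The leading exponents of their expansions at infinity are, respectively,
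\[
k_j-1+\sum_l\gamma_l(4L)^l\qquad\text{and}\qquad|k_j-k_l|-2 .
\]
Differentiation does not annihilate the leading term, since $\deg\Theta-1\geq o$ in the first case and $\deg\Theta\neq1$ in the second. The exponents of the first kind are divisible by $4$, and they are distinct by uniqueness of expansions in base $4L$. Those of the second kind are congruent to $2$ modulo $4$, and they are distinct because the $k_l$ contain no three-term arithmetic progression. This proves the claim.

The real numbers in~\eqref{eq:jets} can thus be prescribed freely, with $P_j$ depending linearly on them. For $\rho>0$ we choose them so that
\begin{equation}
\label{eq:W}
W_0\equiv-r,\qquad W_j\equiv\rho^LX_j(\xi/\rho)-\ii\zeta_j\quad(j\geq1).
\end{equation}
Here $\equiv$ means equality up to smooth multiples of three kinds of monomials: those of degree $L+1$ in $\xi$, those of degree two in $(r,\zeta)$, and products of a component of $\xi$ with a component of $(r,\zeta)$. The prescribed numbers are polynomials in $\rho$. The smooth factors are therefore bounded in $C^1$ uniformly as $\rho\to0$.

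\emph{Step 2: rescaling.} The field $W$ is equivariant under $Z_j\mapsto e^{\ii k_j\theta}Z_j$. In the coordinates $Z_0=(1+r)e^{\ii\theta}$ and $Z_j=(\xi_j+\ii\zeta_j)e^{\ii k_j\theta}$ it reads
\[
\dot r+\ii(1+r)\dot\theta=W_0,\qquad\dot\xi_j+\ii\dot\zeta_j=W_j-\ii k_j\dot\theta\,(\xi_j+\ii\zeta_j),
\]
with $W$ as in~\eqref{eq:W}. Replace $\xi$ by $\rho\xi$ and put $(r,\zeta)=\rho^Lz$. All omitted monomials become $O(\rho^{L+1})$. Locally in $C^1$ we obtain
\[
\dot\xi=\rho^{L-1}\big(X(\xi)+O(\rho)\big),\qquad\dot\theta=O(\rho^{L+1}),\qquad\dot z=-z+O(\rho).
\]
Apply Lemma~\ref{lem:slow}(i) to the time-one map of this system, with step size $\rho^{L-1}$ and slow variables $(\xi,\theta)$. As $\rho\to0$, the time-$\lfloor\rho^{1-L}\rfloor$ map converges in $C^1$ to $(X^1(\xi),\theta,0)$ on $D\times S^1\times\{|z|\leq1\}$.
\end{proof}

\noindent\begin{boxedminipage}{\textwidth}
\begin{theorem}{\bf Main Result (prescribed dynamics).}
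\label{thm:univ}
Let $X$ be a $C^1$ vector field on $\R^d$ with a trapping region $D$, and let $\varepsilon>0$. There is an admissible system with $n=2d+4$ responsive classes that has the following properties.
\begin{enumerate}[(i)]
\item An iterate $\Pi^N$ of its unforced peak map realizes $X$ with accuracy $\varepsilon$ on a set $\Sigma\subset\R^n_+$ with nonempty interior.
\item The union $\mathcal A$ of the trajectories through $\bigcap_{k\geq0}\Pi^{kN}(\Sigma)$ lies in $C$. On $\mathcal A$, the queue $q$ rises above $q_m$ and falls below $(q_c+q_m)/2$ between any two consecutive returns.
\item There is a continuous burst $K_U:\R_+\to[0,\varepsilon]$ with compact support such that the solution starting at $(R,U,q)=(R^s,0,q^s)$ satisfies $U(t)\to0$ and $\operatorname{dist}\big((R(t),q(t)),\mathcal A\big)\to0$.
\end{enumerate}
\end{theorem}
\end{boxedminipage}

\begin{proof}
(i) Take the Lur'e system of Proposition~\ref{prop:lure}, with $m=2d+2$. Translate it so that $0$ is an interior point of $\mathcal D$, and bring it to the form~\eqref{eq:lure}. For small $r>0$, the time-$\tau$ map $\Psi$ of~\eqref{eq:ext} sends $\hat{\mathcal D}=[-r,r]\times\mathcal D$ into its interior. Fix such an $r$. Negative values of $Y_0$ are included only for convenience.

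Apply Subsection~\ref{sub:slow} with the stable case of Proposition~\ref{prop:cycle}. Choose $\delta$ and then $\eta$ so small that the time-$\tau/T_0$ map of the slow field inherits both properties of $\Psi$: it sends $\hat{\mathcal D}$ into its interior, and on $Y_0=0$ it realizes $X$ with accuracy $\varepsilon$. We also require that $\eta\lambda u_0/\delta<r$ and that Proposition~\ref{prop:cycle}(iii) applies.

The matrices $D_zH$ at $z=0$ have spectral radius less than one. The discrete Lyapunov equation provides a linear change of $z$, smooth in $S$, that makes them Euclidean contractions. After rescaling $z$, we have $\|D_zH\|\leq\gamma<1$ on the unit disc $B$. By Lemma~\ref{lem:slow}(i), for small $\nu$ and $N=\lfloor\tau/(T_0\nu)\rfloor$, the map $\Pi^N$ sends
\[
\hat\Sigma=\hat{\mathcal D}\times B
\]
into its interior, and on $Y_0=0$ it realizes $X$ with accuracy $\varepsilon$ on $\Sigma=\mathcal D\times B$. Along all these trajectories $(x,v)$ stays near the base orbit. By Proposition~\ref{prop:lift}, both conclusions persist in an admissible system for small $\omega$, and $R>0$ by~\eqref{eq:scale}.

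(ii) The map $\Pi^N$ sends $\bigcap_k\Pi^{kN}(\Sigma)$ onto itself. Every point of $\mathcal A$ thus has a bounded backward trajectory in the strip, and Proposition~\ref{prop:lift}(ii) gives $\mathcal A\subset C$. The assertion about $q$ holds because the base orbit has $a<-1$ and $b>0$.

(iii) In the reduced model, apply an impulse of mass $u_0$ in $k_U$ at the rest point. It produces the state
\[
(x,v,w)=(-1,u_0,0),\qquad Y_0=\eta\lambda u_0/\delta,\qquad Y_1=\dots=Y_m=0 .
\]
Here $s=\eta\lambda u_0$, and $(Y_0,\dots,Y_m)$ is interior to $\hat{\mathcal D}$. For $\nu=0$ the variables $Y_j$ are constant. By Proposition~\ref{prop:cycle}(iii), the solution then reaches the interior of $\hat\Sigma$ after finitely many returns.

Reaching this interior is an open condition on a finite time interval. It persists for small $\nu$. It then persists when the impulse is replaced by a short continuous pulse $k_U\geq0$ of the same mass. Finally, by Proposition~\ref{prop:lift}(i), it persists for small $\omega$ for the solution starting at the stable fixed point. By~\eqref{eq:scale}, $\max K_U\leq\varepsilon$ for small $\omega$.

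From then on every $N$th return lies in $\hat\Sigma$, and $U$ decays exponentially. The $\omega$-limit set under $\Pi^N$ is a compact invariant subset of $\hat\Sigma\cap\{U=0\}$, so it lies in $\bigcap_k\Pi^{kN}(\Sigma)$. Since the return times are bounded, the solution approaches $\mathcal A$.
\end{proof}

\section{Interpretation of main results}
\label{sec:interp}
Theorem~\ref{thm:dim} says that the volume contraction used in~\cite{king} gives the optimal bound on the topological dimension of $C$, for every number of classes from two upward. In particular, the long-run behavior cannot in general be described by a number of aggregate variables independent of $n$.

Theorem~\ref{thm:univ} should be compared with \cite[Theorem 5.1]{king}, by which a system with one responsive class forgets every burst. With several classes, the guaranteed return to $C$ may be a transition to a permanent price cycle whose modulation is prescribed in advance. The following case is an example.

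\begin{corollary}
\label{cor}
There is an admissible system with ten responsive classes for which conclusions (ii) and (iii) of Theorem~\ref{thm:univ} hold and, for some $c_0>0$,
\[
\|D\Pi^{kN}(R)\|\geq c_0\,2^k\qquad\text{for all }R\in\Sigma,\ k\geq0 .
\]
Thus an open set of initial states has a positive Lyapunov exponent, and the attractor reached after the burst contains no equilibrium and no linearly stable periodic orbit.
\end{corollary}

\begin{proof}
There is a smooth flow on $\R^3$ with a hyperbolic attractor having one unstable direction, namely the suspension of Plykin's attractor~\cite{plykin} in a solid torus. We use its standard cone description~\cite{kh}. After rescaling time, there are a trapping region $D$ and a continuous field of nontrivial closed cones $\mathcal C(\xi)$ on $D$ such that $DX^1$ maps each cone strictly into the cone at the image point and stretches its vectors by at least $3$.

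On $D\times S^1\times Q$, consider the tangent vectors $(e,e')$ whose $\xi$-component $e$ lies in $\mathcal C(\xi)$ and which satisfy $|e'|\leq|e|$. The map $(X^1(\xi),\theta,0)$ sends this cone field strictly into itself and multiplies $|e|$ by at least $3$. By compactness, every sufficiently $C^1$-close map preserves the cone field and multiplies $|e|$ by at least $2$. Now apply Theorem~\ref{thm:univ} with $d=3$ and small $\varepsilon$.
\end{proof}

\begin{remark}
\textbf{Scope of the examples.} The price function and the service rate are given, but the sensitivities, the arrival rates and the admission rate are constructed. The sensitivities are nonlinear, and we claim nothing about affine ones. The price cycle has amplitude at least $\beta(q_m-q_c)/2$, whereas the prescribed dynamics appear as a small and slow modulation of it. The burst has low intensity but may last a long time. We do not claim that $2d+4$ classes, or ten classes for chaos, are the fewest possible.
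\end{remark}

\section{Conclusions}
Under the assumptions of~\cite{king}, the multi-class attractor can have codimension one. It can also carry an approximation of any finite-dimensional dynamics on a trapping region, and one burst of unresponsive users can activate these dynamics. A stronger recovery guarantee must therefore restrict the price sensitivities or the admission rate further, or use feedback beyond the queue length. The least number of classes that permits chaos is not determined here.

\appendix
\section{Details for the proof of Lemma~\ref{lem:slow}}
\label{app}
(i) Fix a compact neighborhood in $\mathcal O$ of the trajectories $X^t(D)$, $0\leq t\leq\tau$. Let $(\xi_k,z_k)$, $k\leq\tau/h$, be an orbit starting in $D\times B$. All terms $o(1)$ below are uniform as $h\to0$.

As long as $\xi_k$ stays in the neighborhood, $|z_{k+1}|\leq\gamma|z_k|+o(1)$. Hence $z_k\in B$ and $|z_k|\leq\gamma^k|z_0|+o(1)$. It follows that
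\[
\xi_{k+1}=\xi_k+h\big(X(\xi_k)+e_k\big),\qquad h\sum_k|e_k|=o(1).
\]
The discrete Gronwall inequality gives $\xi_k=X^{kh}(\xi_0)+o(1)$. This also shows that the orbit does not leave the neighborhood.

Now let $(\xi_k',z_k')$ be the image of a unit tangent vector. With $d_k=\|D_\xi H_h(\xi_k,z_k)\|$ and a constant $c_1$,
\[
|\xi'_{k+1}-\xi'_k|\leq c_1h\big(|\xi'_k|+|z'_k|\big),\qquad
|z'_{k+1}|\leq(\gamma+o(1))|z'_k|+d_k|\xi'_k| .
\]
The $d_k$ are bounded, so the second inequality gives $|z_k'|\leq1+c_2\max_{l\leq k}|\xi_l'|$ for a constant $c_2$. The first inequality then bounds both components uniformly. Since $D_\xi H(\xi,0)=0$, we have $d_k=o(1)$ for $k\geq h^{-1/2}$, and therefore $z_k'=o(1)$ for $k\geq2h^{-1/2}$. Thus
\[
\xi'_{k+1}=\xi'_k+h\big(DX(\xi_k)\xi'_k+e_k'\big),\qquad h\sum_k|e_k'|=o(1).
\]
By Gronwall's inequality again, $\xi_k'$ approaches the solution of the variational equation of $X$. This proves convergence in $C^1$.

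(ii) The fixed points are the zeros of $(F_h,H_h-z)$. At $(\xi_*,0)$ the limiting Jacobian is block triangular, with invertible diagonal blocks $DX$ and $D_zH-I$. The zero therefore persists, and the implicit function theorem gives the smooth dependence.

At the fixed point, $D\Pi_h$ tends to $\operatorname{diag}(I,D_zH)$. So $\dim z$ multipliers tend to the eigenvalues of $D_zH$. Moreover, locally uniformly in $\zeta\in\mathbb C$,
\[
h^{-\dim\xi}\det\big(D\Pi_h-(1+h\zeta)I\big)\to\det(DX-\zeta I)\det(D_zH-I).
\]
The remaining multipliers are thus $1+h(\zeta+o(1))$, where $\zeta$ runs through the eigenvalues of $DX(\xi_*)$. For small $h$, such a multiplier lies outside the unit circle if $\operatorname{Re}\zeta>0$ and inside it if $\operatorname{Re}\zeta<0$. \qed

\end{document}
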